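# A Cutting Plane Algorithm for ℓ₂-Regularized Risks That Is Nearly Optimal for Every Set of Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a doubly logarithmic factor, how many cutting planes are needed to minimize $\frac12\|w\|^2+f(w)$ to precision $\varepsilon$, when $f$ ranges over the convex functions with subgradients in a given compact convex set $K$. The answer is $\Gamma=\max_\mu\log\det(I+\operatorname{Cov}(\mu)/\varepsilon)$, where $\mu$ ranges over distributions on $K$. One deterministic algorithm, which is told nothing about $K$, stops with a certified solution after $O(1+\Gamma)$ cutting planes. No algorithm based on values and subgradients can beat this by more than a factor of order $\log\log\Gamma$, even if it is randomized and knows $K$. For ellipsoids, boxes and all other unconditional sets, the bounds match up to an absolute constant. For a Support Vector Machine with regularization constant $C$ and examples of norm at most $Q$, the algorithm needs $O(1+CQ/\sqrt\varepsilon)$ cutting planes, and fewer when the spectrum of the data decays quickly.

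## 1. Introduction

Many learning methods obtain a linear rule by solving

$$w^*=\operatorname*{argmin}_{w\in\mathbb R^n}F(w):=\tfrac12\|w\|^2+f(w),\qquad f=C\cdot R,\tag{1}$$

where $R$ is a convex risk. For a Support Vector Machine (SVM), $R(w)=\frac1m\sum_{i=1}^m\max\{0,1-y_i\langle w,x_i\rangle\}$. A cutting plane solver sees the risk through values and subgradients. Each evaluation costs a pass over the data, so the main question is how many are needed. Existing answers are of three kinds.

**Dimension-free solvers.** The Cutting Plane Algorithm (CPA) needs $O(1/\varepsilon)$ iterations (Joachims, 2006; Teo et al., 2007). Franc and Sonnenburg (2008) added an exact line search. Their method, OCAS, is much faster in experiments, but they proved only an $O(1/\varepsilon^2)$ bound. Saha et al. (2009) and Zhang et al. (2010) showed that CPA can need $\Omega(1/\varepsilon)$ iterations. They reached $O(1/\sqrt\varepsilon)$ for SVMs by giving up cutting planes and working with the $m$ dual variables. The upper bounds for CPA and OCAS depend on the subgradients only through their length.

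**Volumetric solvers.** The center of gravity method and its relatives (Nemirovski & Yudin, 1983; Tarasov et al., 1988; Vaidya, 1996) need about $n\log(1/\varepsilon)$ cutting planes. This is of little use for text data or kernels. A recent preprint (arXiv:2612.37288) covers the whole range of dimensions using a regularized log-determinant barrier.

**Solvers adapted to the geometry.** Srebro and Sridharan (2012) gave lower bounds in terms of fat-shattering dimensions. Bullins et al. (2026) and Loginov et al. (2026) obtained faster rates when a prescribed domain and a prescribed set of subgradients are not dual to each other. The closest algorithmic work is that of Gladin (2026). His method discovers a relevant subspace while it runs, and pays the dimension of that subspace times a logarithm.

In this work we show that one quantity governs problem (1) for every set of subgradients. For compact $K\subset\mathbb R^n$, let

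$$\Gamma(K,\varepsilon)=\max_{\mu}\ \log\det\!\big(I+\operatorname{Cov}(\mu)/\varepsilon\big),\tag{2}$$

where $\mu$ ranges over the probability measures on $K$. We prove the following.

- A new method, the Determinant Cutting Plane Algorithm (DCPA), stops after $O(1+\Gamma)$ cutting planes. Its only parameter is $\varepsilon$, and $K$ may be taken to be the set of subgradients it actually meets (Theorem 1).
- For every compact convex $K$, this is optimal over the risks with subgradients in $K$, up to a factor $O(\log\log(16+\Gamma))$. For unconditional $K$ the factor is constant (Theorem 2).
- For SVMs with $\|x_i\|\le Q$, we have $\Gamma\le CQ/(2\sqrt\varepsilon)$ (Corollary 1). This is the square root of the order $C^2Q^2/\varepsilon$ guaranteed for CPA.

For a ball of radius $L$ we have $\Gamma=n\log(1+L^2/(n\varepsilon))$, which contains both classical rates. Log-determinants like (2) are familiar from optimal design (Kiefer & Wolfowitz, 1960), mistake bounds (Cesa-Bianchi et al., 2005) and bandits (Srinivas et al., 2010).

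Section 2 recalls CPA. Section 3 presents and analyzes DCPA. Section 4 proves the lower bound, using a construction given in Appendix A. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless indicated.

## 2. Cutting Plane Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be convex, and write $F^*=F(w^*)$. A query at $w'$ returns $f(w')$ and a subgradient $a$. With $b=f(w')-\langle a,w'\rangle$, this gives a *cutting plane*, or *cut*, $f(w)\ge\langle a,w\rangle+b$. After $t$ queries we have the lower model

$$F_t(w)=\tfrac12\|w\|^2+\max_{j\le t}\big(\langle a_j,w\rangle+b_j\big)\le F(w).$$

CPA solves the *reduced problem* of minimizing $F_t$ and queries the minimizer. If $w^{\rm b}$ is the best point found, the stopping condition

$$F(w^{\rm b})-\min F_t\le\varepsilon\tag{3}$$

certifies that $w^{\rm b}$ is $\varepsilon$-optimal.

Both of our bounds use the following form of the Kiefer–Wolfowitz optimality condition. Let $\mu$ attain (2), with mean $\bar a$ and covariance $S$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $S$, and put

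$$d(s)=\sum_i\frac{\lambda_i}{\lambda_i+s}.$$

**Lemma 1.** *Every $a\in K$ satisfies $(a-\bar a)^\top(\varepsilon I+S)^{-1}(a-\bar a)\le d(\varepsilon)\le\Gamma(K,\varepsilon)$.*

**Proof.** Mixing $\mu$ with weight $u$ on the point $a$ gives the covariance $(1-u)S+u(1-u)(a-\bar a)(a-\bar a)^\top$. The derivative of the objective in (2) at $u=0$ is nonpositive, which is the first inequality. The second follows from $x/(1+x)\le\log(1+x)$. ∎

## 3. Determinant Cutting Plane Algorithm (DCPA)

CPA queries the lowest point of its model, where a new cut may change the model very little. We instead query a point around which the model still leaves room. This takes three changes.

Write $z=(w,\xi)\in\mathbb R^{n+1}$, $\varphi(z)=\frac12\|w\|^2+\xi$ and $\hat a=(a,-1)$. For a positive semidefinite matrix $H$ of order $n+1$, let $\|v\|_H=\sqrt{v^\top Hv}$, and let $H_w$ be the upper left $n\times n$ block.

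**Change 1.** We place an ellipsoid $\{z+H^{1/2}u:\|u\|\le1\}$, with $H\succ0$, above the known cuts. The pair $(z,H)$ is *feasible* if

$$\xi-\langle a_j,w\rangle-b_j\ \ge\ \|\hat a_j\|_H,\qquad j=1,\dots,t.\tag{4}$$

We call the left side the *slack* of cut $j$ at $z$.

**Change 2.** For a parameter $\tau>0$, the reduced problem is to minimize, subject to (4),

$$J_\tau(z,H)=\varphi(z)+\tau B_\tau(H),\qquad B_\tau(H)=\frac{\operatorname{tr}H_w}{2\tau}-n-\log\frac{\det H}{(2\tau)^n\tau^2}.\tag{5}$$

A direction orthogonal to all subgradients receives the eigenvalue $2\tau$ and contributes nothing to $B_\tau$. This is why the dimension drops out.

**Change 3.** We query the center of the ellipsoid. If the center lies on or above the graph of $f$, we halve $\tau$.

Querying the center of an inscribed ellipsoid is the idea of Tarasov et al. (1988). A trace-minus-log-determinant objective with constraints like (4) appears in confidence-weighted learning (Crammer et al., 2008).

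**Algorithm 1** (DCPA)

1. Query $0$ to get $a_1$. Query $-a_1$ to get $a_2$. Set $t=2$ and $\tau=\frac12\|a_2-a_1\|^2$.
2. While (3) fails:
   - Find a feasible pair $((w,\xi),H)$ whose value (5) is within $\tau/20$ of the infimum.
   - Query $w$, add the new cut, update $w^{\rm b}$, and increase $t$ by one.
   - If $f(w)\le\xi$, set $\tau:=\tau/2$.
3. Return $w^{\rm b}$.

The analysis needs only that $w^{\rm b}$ is at least as good as every queried point. The line search of OCAS may therefore be used to improve it.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For any convex $f:\mathbb R^n\to\mathbb R$ and $\varepsilon>0$, if Algorithm 1 computes the subgradients $a_1,\dots,a_T$, then*

$$T\le c\,\big(1+\Gamma(\{a_1,\dots,a_T\},\varepsilon)\big).$$

*In particular, if the subgradients of $f$ lie in a compact set $K$, the algorithm satisfies (3) after at most $c(1+\Gamma(K,\varepsilon))$ queries.*

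**Proof.** Assume $T\ge3$. Iteration $t$, for $2\le t\le T-1$, starts with $t$ cuts and parameter $\tau_t$. Call it a *null step* if $f(w)>\xi$, and a *halving step* otherwise. Our potential is

$$\Psi_t(\tau)=\frac{\inf J_\tau-F^*}{\tau},$$

where the infimum is over pairs feasible for the first $t$ cuts. It is nondecreasing in $t$. We also define

$$\omega(\tau)=\min_{\Lambda}\Big(\dim\Lambda+1+\frac{\max_{j\le T}\operatorname{dist}(a_j,\Lambda)}{\sqrt\tau}\Big),$$

where $\Lambda$ ranges over the affine subspaces of $\mathbb R^n$. We show that a null step gains $1/7$ in potential and a halving step loses at most $5\omega(\tau)$.

*Step 1: $\Psi_2(\tau_2)\ge-1$.* Let $(z,H)$ be feasible and $p=\|\hat a_2\|_H$. The basis $e_1,\dots,e_n,\hat a_2$ has determinant $\pm1$, so Fischer's inequality gives $\det H\le p^2\det H_w$. Since $x-1-\log x\ge0$, we get $B_\tau(H)\ge-2\log(p/\tau)$.

Let $\ell=\min_w(\frac12\|w\|^2+\langle a_2,w\rangle+b_2)$. Then

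$$J_\tau(z,H)\ge\ell+p-2\tau\log(p/\tau)\ge\ell.$$

The second cut is exact at $-a_1$, so $F^*-\ell\le F(-a_1)-\ell=\tau_2$. This proves the claim. It also shows that $\tau_2>\varepsilon$, because the loop was entered.

*Step 2: a null step gives $\Psi_{t+1}(\tau)\ge\Psi_t(\tau)+1/7$.* Let $(z,H)$ be the pair chosen by the algorithm. Let $(z',H')$ be any pair feasible for all $t+1$ cuts, and put $\delta=z'-z$. Consider the geometric mean

$$Y=H^{1/2}(H^{-1/2}H'H^{-1/2})^{1/2}H^{1/2}.$$

By passing to coordinates in which $H=I$, one sees that

$$\det Y=\sqrt{\det H\det H'},\qquad Y\preceq\tfrac12(H+H'),\qquad\|v\|_Y^2\le\|v\|_H\|v\|_{H'}.$$

Define

$$z''=\tfrac12(z+z'),\qquad H''=\tfrac34Y+\tfrac18(H+H'+\delta\delta^\top).$$

This pair is feasible for the first $t$ cuts. Indeed, if cut $j$ has slacks $s$ and $s'$ at $z$ and $z'$, then

$$\|\hat a_j\|_{H''}^2\le\tfrac34ss'+\tfrac18\big(s^2+s'^2+(s-s')^2\big)=\Big(\frac{s+s'}2\Big)^2.$$

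For the new cut put $\hat a=\hat a_{t+1}$, $p=\|\hat a\|_H$ and $p'=\|\hat a\|_{H'}$. Its slack is negative at $z$ and at least $p'$ at $z'$, so $|\langle\hat a,\delta\rangle|\ge p'$. Since $H''\succeq Y$,

$$\frac{\det H''}{\det Y}\ge\frac{\|\hat a\|^2_{H''}}{\|\hat a\|^2_Y}\ge\frac34+\frac{p^2+2p'^2}{8pp'}\ge\frac{3+\sqrt2}4>e^{0.098}.$$

Let $\delta_w$ consist of the first $n$ coordinates of $\delta$. The value $\varphi(z'')$ lies $\|\delta_w\|^2/8$ below the average of $\varphi(z)$ and $\varphi(z')$. The term $\frac12\operatorname{tr}H''_w$ exceeds the corresponding average by at most $\|\delta_w\|^2/16$. Hence

$$J_\tau(z'',H'')\le\tfrac12\big(J_\tau(z,H)+J_\tau(z',H')\big)-0.098\,\tau.$$

Let $J^*$ be the infimum for $t$ cuts. The left side is at least $J^*$, and $J_\tau(z,H)\le J^*+\tau/20$. Thus $J_\tau(z',H')\ge J^*+0.146\,\tau\ge J^*+\tau/7$.

*Step 3: nearly optimal ellipsoids.* Let $(z,H)$ be feasible and within $\tau/20$ of the infimum. We first show that $H_w\preceq3\tau I$.

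Take a unit vector $v$ with last coordinate zero, and put $x=v^\top Hv$. Replacing $H$ by $H-Hvv^\top H/(2x)$ preserves feasibility, halves the determinant, and lowers $\operatorname{tr}H_w$ by at least $x/2$. So $x/4-\tau\log2\le\tau/20$, which gives $x\le3\tau$.

Now let $\Lambda$ be an affine subspace of dimension $k$ within distance $\rho$ of all $a_j$. The space $U=\operatorname{span}\{\hat a:a\in\Lambda\}$ has dimension $k+1$. Put $H_0=H^{1/2}\Pi H^{1/2}$, where $\Pi$ is the orthogonal projector onto $(H^{1/2}U)^\perp$. Then $H_0\preceq H$ and $H_0U=0$. Each $\hat a_j$ differs from a vector of $U$ by some $(r,0)$ with $\|r\|\le\rho$. Therefore, for $\alpha,\beta>0$,

$$\|\hat a_j\|_{H_0}\le\rho\sqrt{3\tau},\qquad\det(\alpha H+\beta H_0)=\alpha^{k+1}(\alpha+\beta)^{n-k}\det H.\tag{6}$$

In the next two steps, $\Lambda$ attains $\omega(\tau)$.

*Step 4: the gap at a halving step is small.* Let $(z,H)$ be the algorithm's pair. Let $z_t$ be the CPA solution, that is, a point with nonnegative slacks and $\varphi(z_t)=\min F_t$. By (6), the pair

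$$z'=\tfrac12(z+z_t)+\big(0,\tfrac32\rho\sqrt\tau\big),\qquad H'=\tfrac14H+\tfrac34H_0\preceq H$$

is feasible. Convexity of $\varphi$ and near-optimality of $(z,H)$ give

$$\tfrac12\big(\varphi(z)-\min F_t\big)\le\tfrac32\rho\sqrt\tau+\tau(k+1)\log4+\tau/20.$$

At a halving step $F(w)\le\varphi(z)$, so

$$F(w)-\min F_t\le3\tau\,\omega(\tau).\tag{7}$$

*Step 5: at a halving step, $\Psi_t(\tau/2)\ge\Psi_t(\tau)-5\omega(\tau)$.* Now let $(z,H)$ be any feasible pair within $\tau/40$ of the infimum of $J_{\tau/2}$. By (6) with parameter $\tau/2$, the pair

$$\big(z+(0,\rho\sqrt{3\tau/2}),\ H+H_0\big)$$

is feasible. Since $H+H_0\preceq2H$, (6) also gives

$$B_\tau(H+H_0)\le B_{\tau/2}(H)+(k+2)\log2.$$

It follows that

$$\Psi_t(\tau)\le\frac{J_{\tau/2}(z,H)-F^*}{\tau/2}+\frac{F^*-\varphi(z)}{\tau}+\rho\sqrt{\frac3{2\tau}}+(k+2)\log2.$$

Since $\varphi(z)\ge\min F_t$, the second term is at most $3\omega(\tau)$ by (7). The last two terms sum to at most $2\omega(\tau)$. Taking the infimum over $(z,H)$ proves the claim.

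*Step 6: counting.* Let $\Omega$ be the sum of $\omega(\tau_t)$ over the halving steps with $t\le T-2$. As $\omega\ge1$, there are at most $\Omega$ such steps. Steps 1, 2 and 5 then give

$$T\le3+7\big(\Psi_{T-1}(\tau_{T-1})+1\big)+36\,\Omega.\tag{8}$$

Apply Lemma 1 to $\{a_1,\dots,a_T\}$ and put $\gamma=1+\Gamma$. For $\sigma\ge\varepsilon$, take $\Lambda$ through $\bar a$, parallel to the eigenvectors of $S$ with $\lambda_i>\sigma$. All squared distances to $\Lambda$ are at most $2\sigma\gamma$, so

$$\omega(\tau)\le1+\#\{i:\lambda_i>\sigma\}+\sqrt{2\sigma\gamma/\tau}.\tag{9}$$

Write $x=\tau\gamma/\varepsilon$. With $\sigma=\varepsilon$, (9) gives $\omega(\tau)\le\gamma(\frac32+\sqrt{2/x})$. If $x\le1/32$, then $3\tau\omega(\tau)<\varepsilon$, and by (7) a halving step would end the algorithm. So all steps counted in $\Omega$ have $x>1/32$. Since $\tau_2>\varepsilon$, it also follows that $\tau_{T-1}>\varepsilon/(64\gamma)$.

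The values of $x$ at the halving steps form a geometric sequence with ratio $1/2$. At most five lie in $(1/32,1]$, and they contribute $O(\gamma)$ to $\Omega$. For $x>1$, take $\sigma=\varepsilon\sqrt x$ in (9):

$$\omega(\tau)\le1+\#\{i:\lambda_i>\varepsilon\sqrt x\}+\sqrt2\,\gamma\,x^{-1/4}.$$

Each of the three terms sums to $O(\gamma)$:

- There are at most $1+\log_2(\tau_2\gamma/\varepsilon)$ such steps. The uniform measure on $\{a_1,a_2\}$ shows that $\log(1+\tau_2/(2\varepsilon))\le\Gamma$.
- An eigenvalue is counted only if $\lambda_i>\varepsilon$, and then at most $1+2\log_2(\lambda_i/\varepsilon)=O(\log(1+\lambda_i/\varepsilon))$ times.
- The third terms form a geometric series.

Thus $\Omega=O(\gamma)$. Finally, let $\tau=\tau_{T-1}$ and define $H$ by

$$\|(v,\alpha)\|_H^2=2\tau\varepsilon\,(v+\alpha\bar a)^\top(\varepsilon I+S)^{-1}(v+\alpha\bar a)+\tau^2\alpha^2.$$

Then $H_w\preceq2\tau I$ and $\det H=(2\tau)^n\tau^2e^{-\Gamma}$, so $B_\tau(H)\le\Gamma$. By Lemma 1, this $H$ is feasible with the center $\big(w^*,f(w^*)+\sqrt{2\tau\varepsilon\gamma+\tau^2}\big)$. Hence

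$$\Psi_{T-1}(\tau)\le\sqrt{2\varepsilon\gamma/\tau+1}+\Gamma\le13\gamma,$$

and (8) gives $T=O(\gamma)$. ∎

### 3.1. Cost of an Iteration and Kernels

**Reduced problem.** In the variables $z$ and $H^{1/2}$, problem (4)–(5) is convex. It is a determinant maximization problem of the kind solved by interior point methods (Vandenberghe et al., 1998).

Its size can be made independent of $m$ and $n$. Let $V$ be the span of $a_1,\dots,a_t$. Project $w$ onto $V$, keep the block of $H$ on $V\times\mathbb R$, and replace the rest of $H$ by $2\tau I$ on $V^\perp$. This preserves (4) and, by Fischer's inequality, does not increase (5). The remaining problem has $O(t^2)$ variables. It depends on the cuts only through the $b_j$ and the inner products $\langle a_i,a_j\rangle$.

**Cutting plane computation.** For a linear SVM this takes one pass over the data, as in CPA. With a kernel, every query point is a combination of earlier cuts. Each new cut then takes one product with the kernel matrix.

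### 3.2. Number of Cutting Planes for SVMs

Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\frac1m\sum_ix_ix_i^\top$.

**Corollary 1.** *For an SVM with $\|x_i\|\le Q$, put $Z=C^2Q^2/\varepsilon$. The number of cutting planes computed by Algorithm 1 is*

1. *$O(1+\sqrt Z)$ for every training set;*
2. *$O_\beta(1+Z^{1/(1+\beta)})$ if $\sigma_i\le Q^2i^{-\beta}$ for all $i$, where $\beta>1$;*
3. *$O_{\alpha,\beta}(\log^{1+1/\alpha}(2+Z))$ if $\sigma_i\le Q^2e^{-\beta(i-1)^\alpha}$ for all $i$, where $\alpha,\beta>0$.*

**Proof.** Every subgradient has the form $a=-\frac Cm\sum_i\pi_iy_ix_i$ with $\pi\in[0,1]^m$. Let $a^\circ$ correspond to $\pi_i=\frac12$, and let $X$ be the matrix with rows $x_i^\top$. Then $a-a^\circ=CX^\top u/\sqrt m$ for some $u$ with $\|u\|\le\frac12$.

By the singular value decomposition of $X/\sqrt m$, any distribution of subgradients has variance at most $C^2\sigma_ip_i/4$ along the $i$th eigenvector, for some $p_i\ge0$ with $\sum_ip_i\le1$. Hadamard's inequality gives

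$$\Gamma\le\max_p\sum_i\log\Big(1+\frac{C^2\sigma_ip_i}{4\varepsilon}\Big).$$

Using $\log(1+x)\le\sqrt x$, Cauchy–Schwarz and $\sum_i\sigma_i\le Q^2$, we get $\Gamma\le\sqrt Z/2$. This proves claim 1.

For any $r>0$ we have $1+xp\le(1+rp)(1+x/r)$, so

$$\Gamma\le r+\sum_i\log\Big(1+\frac{C^2\sigma_i}{\varepsilon r}\Big).$$

For claim 2 take $r=Z^{1/(1+\beta)}$. The sum is then at most $r\int_0^\infty\log(1+x^{-\beta})\,dx$.

For claim 3 take $r=1$. There are $O_{\alpha,\beta}(\log^{1/\alpha}(2+Z))$ terms with $\beta(i-1)^\alpha\le2\log(2+Z)$, each at most $\log(1+Z)$. The others sum to at most $\sum_ie^{-\beta(i-1)^\alpha/2}$. ∎

## 4. Optimality

We now compare DCPA with all methods that use values and subgradients, including methods designed for one particular $K$.

### 4.1. Setup

Let $K\subset\mathbb R^n$ be compact and convex. Consider randomized algorithms that know $K$ and $\varepsilon$, may query any point, and have unlimited computation. Such an algorithm must return an $\varepsilon$-optimal solution of (1) with probability at least $1/2$. It must do so for every convex $f$ with subgradients in $K$, and for every choice of the returned subgradients. Let $N(K,\varepsilon)$ be the smallest number of queries that suffices.

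Shifting the variable $w$ shows that $N$ is invariant under translations of $K$. We call $K$ *unconditional* if some translate of it is invariant under sign changes of the coordinates in some orthonormal basis.

**Theorem 2.** *There is an absolute constant $c$ such that, for every compact convex $K$ and every $\varepsilon>0$, with $\Gamma=\Gamma(K,\varepsilon)$ and $N=N(K,\varepsilon)$,*

$$1+\Gamma\le c\,(1+N)\log\log(16+\Gamma).$$

*If $K$ is unconditional, then $1+\Gamma\le c\,(1+N)$.*

The hard risks are built from simplices in $K$. Call a simplex of dimension $k\ge1$ *$s$-thick* if every vertex has squared distance at least $(k+1)s$ from the affine hull of the others. Fix $M=2^{56}$. The next statement is proved in Appendix A.

**Proposition 1.** *Split the levels $L,L-1,\dots,1$ into consecutive blocks. To each block assign a simplex that is $M^j\varepsilon$-thick, where $j$ is the highest level of the block. Suppose the simplices have pairwise orthogonal direction spaces and their Minkowski sum lies in $K$. Let $k_j$ be the dimension of the simplex assigned to level $j$. Then $N(K,\varepsilon)\ge\frac14\sum_{j=1}^Lk_j$.*

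**Lemma 2.** *For every $s>0$ there is a $k\ge0$ with two properties. If $k\ge1$, then $K$ contains an $s$-thick simplex of dimension $k$. The covariance eigenvalues of every distribution on $K$ satisfy $\sum_{i>k}\lambda_i\le(k+2)s$.*

**Proof.** Let $V_k$ be the largest Gram determinant of $a_1-a_0,\dots,a_k-a_0$ over points $a_i\in K$, with $V_0=1$. Choose $k$ to maximize $V_k/((k+1)!\,s^k)$, and take a simplex attaining $V_k$.

If $k\ge1$, each squared height of this simplex is at least $V_k/V_{k-1}\ge(k+1)s$. Every point of $K$ has squared distance at most $V_{k+1}/V_k\le(k+2)s$ from its affine hull. The second property follows, because the mean squared distance from a $k$-dimensional affine subspace is at least $\sum_{i>k}\lambda_i$. ∎

### 4.2. Proof of Theorem 2

Let $\mu$, $\bar a$, $S$, $\lambda_i$ and $d(s)$ be as in Section 2.

**One simplex.** Apply Lemma 2 with $s=M^j\varepsilon$ for an integer $j\ge1$. Proposition 1, with a single block of $j$ levels, gives $jk\le4N$. Since $d(s)\le2k+2$,

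$$d(M^j\varepsilon)\le\frac{8N}j+2,\qquad d(\varepsilon)\le M\,d(M\varepsilon)=O(1+N).\tag{10}$$

**Unconditional sets.** Center $K$ at the origin. By Hadamard's inequality, averaging $\mu$ over all sign changes does not decrease (2). So we may assume $S=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We have

$$\Gamma\le2d(\varepsilon)+\sum_{\lambda_i\ge\varepsilon}\log(\lambda_i/\varepsilon).\tag{11}$$

By (10) it suffices to bound the last sum, which we may assume is nonempty. Let $G$ be the largest integer with $2^G\le n$ and $\lambda_{2^G}\ge\varepsilon$. Then $2^G\le2d(\varepsilon)=O(1+N)$.

For $g=0,\dots,G$, let $I_g$ be the set of integers in $(2^{g-1},2^g]$. Let $K_g\subset K$ be the projection of $K$ onto these coordinates. The projection of $\mu$ has $|I_g|\ge2^{g-1}$ covariance eigenvalues of size at least $\lambda_{2^g}$. Apply Lemma 2 to $K_g$ with $s=\lambda_{2^g}/4$. The resulting dimension $k$ satisfies $4(|I_g|-k)\le k+2$, so $k\ge2^g/5$.

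Scale this simplex by $2^{g-G-1}$ and call it $P_g$. It is $4^{g-G-2}\lambda_{2^g}$-thick. The scaling factors sum to less than one and $0\in K$, so the sum of any subfamily of the $P_g$ lies in $K$. Put

$$t_g=\max\big\{0,\lfloor\log_M(4^{g-G-2}\lambda_{2^g}/\varepsilon)\rfloor\big\}\ \ge\ \log_M(\lambda_{2^g}/\varepsilon)-(G-g+3).$$

Assign each level $1\le j\le\max_gt_g$ to the largest index $g(j)$ with $t_{g(j)}\ge j$. The map $j\mapsto g(j)$ is monotone, so the blocks are consecutive. Proposition 1 gives

$$20N\ge\sum_j2^{g(j)}\ge\frac12\sum_j\ \sum_{g:\,t_g\ge j}2^g=\frac12\sum_g2^gt_g.$$

Since $\sum_g2^g(G-g+3)\le8\cdot2^G$, we obtain

$$\sum_{\lambda_i\ge\varepsilon}\log\frac{\lambda_i}\varepsilon\le\sum_{g=0}^G2^g\log\frac{\lambda_{2^g}}\varepsilon\le(40N+8\cdot2^G)\log M=O(1+N).$$

With (11), this proves the claim for unconditional sets.

**General sets.** Put $D=1+d(\varepsilon)\le1+\Gamma$. Let $e_i$ be orthonormal eigenvectors of $S$. If $\lambda_i\ge\varepsilon$, Lemma 1 shows that

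$$1\pm\frac{\langle a-\bar a,e_i\rangle}{\sqrt{2\lambda_iD}}$$

are probability densities with respect to $\mu$. Their means $\bar a\pm\sqrt{\lambda_i/(2D)}\,e_i$ lie in $K$.

There are at most $2D$ such indices $i$. If there are any, the convex hull of these means is an unconditional subset of $K$. The uniform measure on the means has variance at least $\lambda_i/(4D^2)$ along $e_i$. Since $N$ is monotone in $K$, the unconditional case gives

$$\sum_i\log\Big(1+\frac{\lambda_i}{4D^2\varepsilon}\Big)=O(1+N).$$

Here we have included the indices with $\lambda_i<\varepsilon$, which contribute at most $2d(\varepsilon)/(4D^2)\le1$.

Let $J=\log_M(4D^2)=O(\log(2+\Gamma))$. By (10), the difference between $\Gamma$ and the last sum is

$$\int_\varepsilon^{4D^2\varepsilon}d(s)\,\frac{ds}s\le\log M\sum_{0\le j\le J}d(M^j\varepsilon)=O\big((1+N)\log(2+J)+J\big).$$

The term $O(J)$ is at most $\Gamma/2+O(1)$. Moving it to the left side completes the proof. ∎

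## 5. Conclusions

The number of cutting planes needed for $\ell_2$-regularized risk minimization is governed by the log-determinant (2). One algorithm attains this bound for all sets of subgradients at once, and no algorithm based on values and subgradients does much better on any of them. For SVMs with bounded data, cutting planes alone give the rate $1/\sqrt\varepsilon$. The same algorithm uses spectral decay without being told about it.

The results have four limits.

- For general $K$, a factor $\log\log\Gamma$ separates the two bounds. We do not know which is sharp.
- The lower bound ranges over all convex risks with subgradients in $K$. It does not show that Corollary 1 is optimal among hinge-loss problems, and it does not cover methods that access individual examples, as the line search of OCAS does.
- The theorems count cutting planes. The reduced problem of DCPA costs more than that of CPA, and we report no experiments.
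- The constants have not been optimized, and those in Theorem 2 are very large.

## A. Constructing Hard Risks

We prove Proposition 1. The risk is a nested maximum of affine functions, in the manner of Nemirovski and Yudin (1983). Each stage hides a random shift, and later stages stay invisible until that shift has been located. We use the theorem of Vaaler (1979): *the intersection of a cube $[-1,1]^r$ with a $k$-dimensional linear subspace has $k$-dimensional volume at least $2^k$.*

### A.1. One hidden shift

Let $v_0,\dots,v_k$ be the vertices of an $s$-thick simplex with $\sum_jv_j=0$. Let $p(x)=\max_j\langle v_j,x\rangle\ge0$ be its support function.

On the span of the vertices put $W=\sum_jv_jv_j^\top$ and $u_j=W^{-1}v_j$. The matrix $(\langle u_i,v_j\rangle)$ is the orthogonal projector onto the vectors with zero sum, so

$$\langle u_i,v_j\rangle=\mathbf 1[i=j]-\frac1{k+1}.$$

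Thus $1/\|u_j\|$ is the height of vertex $j$, and $\operatorname{tr}W^{-1}=\sum_j\|u_j\|^2\le1/s$.

Let $\mathcal D$ be the set of $\delta$ in this span such that, for all $j$,

$$|\langle v_j,\delta\rangle|\le\frac s8,\qquad|\langle u_j,\delta\rangle|\le\frac1{8(k+1)}.$$

We have $\delta=\sum_j\langle u_j,\delta\rangle v_j$ and $\sum_j|\langle v_j,x\rangle|\le2(k+1)p(x)$. Hence, for all $\delta\in\mathcal D$ and $x\in\mathbb R^n$,

$$|\langle\delta,x\rangle|\le p(x)/4,\qquad p(\pm\delta)\le s/8,\qquad\|\delta\|^2\le s/32.\tag{12}$$

The set $\mathcal D$ is the preimage of a cube under an injective linear map. Vaaler's theorem and the inequality $\sqrt{1+x^2}\le e^x$ for $x\ge0$ give

$$\operatorname{vol}\mathcal D\ge\frac{2^k}{\sqrt{\det\big(64s^{-2}W+64(k+1)^2W^{-1}\big)}}\ge\frac{(s/4)^k\,e^{-(k+1)}}{\sqrt{\det W}}.\tag{13}$$

**Lemma 3.** *Let $\delta$ be uniform on $\mathcal D$, and let $I\subset\{0,\dots,k\}$ with $|I|\le k/2$. If $x$ is a measurable function of $(\langle v_j,\delta\rangle)_{j\in I}$, then*

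$$\Pr\big[p(x-\delta)\le2^{-24}s\big]\le\sqrt{k+1}\;e^{k+1}\,2^{-9k}.$$

**Proof.** Pick $j_0\notin I$ and use the coordinates $\langle v_j,\delta\rangle$, $j\ne j_0$. Their Jacobian is

$$\sqrt{\det(W-v_{j_0}v_{j_0}^\top)}=\sqrt{\det W/(k+1)}.$$

The coordinates in $I$ range over a set of volume at most $(s/4)^{|I|}$. Fixing them fixes $x$.

Put $E=2^{-24}s$. On the event in question, the numbers $E-\langle v_j,x-\delta\rangle$ are nonnegative and sum to $(k+1)E$. So the remaining $r=k-|I|\ge k/2$ coordinates lie in a set of volume at most $((k+1)E)^r/r!\le(4eE)^r$.

Dividing by (13) bounds the probability by $\sqrt{k+1}\,e^{k+1}(16eE/s)^r$. The claim follows from $16eE/s\le2^{-18}$. ∎

### A.2. The nested risk

Translate each simplex so that its centroid is the origin, and translate $K$ accordingly. Put $\theta=M^{-1/2}=2^{-28}$. *Stage* $l=1,\dots,L$ corresponds to level $L+1-l$ and has scale $s_l=M^{L+1-l}\varepsilon$.

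The simplex of stage $l$ is that of its block scaled by $\theta^r$, where $r$ is the number of earlier stages in the block. It is $s_l$-thick. From now on, $k_l$ denotes its dimension and $p_l$ its support function. Let $q_l$ be the sum of the support functions of the simplices of all later blocks, and put $h_l=p_l+q_l$. Then $h_{l+1}$ equals either $\theta p_l+q_l$ or $q_l$, so

$$h_{l+1}\le h_l-p_l/2.\tag{14}$$

Draw $\delta_1,\dots,\delta_L$ independently, each uniformly from the set $\mathcal D$ of its stage. By orthogonality, $q_l$ is invariant under shifts by $\delta_l$. For $i\ge l$, only one block contributes to $h_l(\pm\delta_i)$, and its term is at most $\theta^{-(i-l)}p_i(\pm\delta_i)$. By (12),

$$h_l(\pm\delta_i)\le\theta^{\,i-l}s_l/8.\tag{15}$$

Put $c_0=0$ and $c_l=\delta_1+\dots+\delta_l$. Define offsets by $o_1=0$, $\nu_l=o_l+\frac12\|\delta_l\|^2$ and $o_{l+1}=\nu_l+\theta s_l$. The objective is

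$$F=\max_l\Phi_l,\qquad\Phi_l(w)=\tfrac12\|w-c_{l-1}\|^2+h_l(w-c_l)+o_l.$$

With $x=w-c_l$, we can also write

$$\Phi_l(w)=\nu_l+\tfrac12\|x\|^2+\langle\delta_l,x\rangle+h_l(x).\tag{16}$$

We say that $w$ *passes* stage $l$ if $p_l(w-c_l)\le16\theta s_l=2^{-24}s_l$. Otherwise it *fails* that stage.

**The subgradients lie in $K$.** Let $A_l$ be the polytope with support function $h_l$. The function $f=F-\frac12\|\cdot\|^2$ is a maximum of affine functions with slopes in the sets $A_l-c_{l-1}$. By (12) and (14), $A_{l+1}-\delta_l\subset A_l$. So all slopes lie in $A_1\subset K$.

**Failing a stage hides the later ones.** With $x=w-c_l$, we have

$$\Phi_{l+1}(w)=\nu_l+\theta s_l+\tfrac12\|x\|^2+h_{l+1}(x-\delta_{l+1}).$$

By (12), (14), (15) and (16),

$$\Phi_{l+1}(w)-\Phi_l(w)\le2\theta s_l-p_l(w-c_l)/4.$$

Summing over consecutive stages gives $\Phi_i(w)-\Phi_l(w)\le4\theta s_l-p_l(w-c_l)/4$ for all $i>l$. This is negative if $w$ fails stage $l$.

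**An $\varepsilon$-optimal point passes every stage.** At $w=c_L$ we have $x=\sum_{i>l}\delta_i$ in (16). By (12) and (15), $h_l(x)\le\theta s_l/4$ and $\frac12\|x\|^2\le\theta^2s_l/16$. So $\Phi_l(c_L)\le\nu_l+\theta s_l\le\nu_L$ for $l<L$, while $\Phi_L(c_L)=\nu_L$. Therefore, for every $l$,

$$F^*\le\nu_L=\nu_l+\sum_{i=l}^{L-1}\big(\theta s_i+\tfrac12\|\delta_{i+1}\|^2\big)\le\nu_l+4\theta s_l.$$

If $w$ fails stage $l$, then (12) and (16) give

$$F(w)\ge\nu_l+\tfrac34p_l(w-c_l)>\nu_l+12\theta s_l\ge F^*+8\theta s_l>F^*+\varepsilon.$$

### A.3. Counting queries

The oracle returns an active affine piece of $f$. It breaks ties by the smallest stage, and then by the smallest vertex index in each simplex.

Suppose an algorithm makes $T$ queries and succeeds with probability at least $1/2$. Fix its random bits for the moment. Let $w_1,\dots,w_T$ be its queries, and let $w_t$ be its output for all $t>T$. Put $t_0=1$, and let $t_l$ be the first $t\ge t_{l-1}$ such that $w_t$ passes stage $l$, or $\infty$ if there is none.

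Every query before $t_{l-1}$ fails one of the first $l-1$ stages. Its answer is therefore determined by $\Phi_1,\dots,\Phi_{l-1}$. By induction on the queries, $t_{l-1}$ depends only on $\delta_1,\dots,\delta_{l-1}$. Condition on these shifts, and assume $t_{l-1}<\infty$. Call stage $l$ *fast* if $t_l-t_{l-1}\le k/2$, where $k=k_l$.

For a set $I$ of vertices of stage $l$, consider a modified objective. It omits all stages after $l$ and keeps only the vertices in $I$ in $p_l$. If $I$ is empty, it omits stage $l$ as well. This objective depends on $\delta_l$ only through $(\langle v_j,\delta_l\rangle)_{j\in I}$, because $o_l$ and $q_l(w-c_l)$ do not depend on $\delta_l$. The same holds for the points $w^I_t$ that the algorithm produces on it.

Suppose stage $l$ is fast, and let $I$ consist of its vertices returned before time $t_l$. Then $|I|\le k/2$. Every piece returned before $t_l$ is present in the modified objective and wins the same ties there. Hence $w_{t_l}=w^I_{t_l}$.

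So a fast stage implies that $w^I_{t_{l-1}+r}$ passes stage $l$, for some $|I|\le k/2$ and some integer $0\le r\le k/2$. By Lemma 3 and a union bound, this has probability at most

$$2^{k+1}\Big(\frac k2+1\Big)\sqrt{k+1}\;e^{k+1}\,2^{-9k}\le64^k\,2^{-9k}\le\frac18.$$

Now average over the random bits as well. By Markov's inequality, the fast stages account for at least half of $\sum_lk_l$ with probability at most $1/4$. So there is an outcome in which the algorithm succeeds and the fast stages account for less than half. In that outcome the output passes every stage, so $t_L\le T+1$, and

$$T\ge\sum_{l=1}^L(t_l-t_{l-1})\ge\frac14\sum_{l=1}^Lk_l.\qquad∎$$
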